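\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\W}{\mathbf W}
\newcommand{\HH}{\mathbf H}
\newcommand{\J}{\mathbf J}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\w}{\mathbf w}
\newcommand{\h}{\mathbf h}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\td}{td}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{One Monotonic Non-linearity for All Logit Matrices:\\ Worst-Case Rank Guarantees for the Softmax Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pointwise non-linearity applied to the logits can lift the rank constraint of a Softmax layer. Ganea et al.\ proved that any rank reachable by a pointwise function is also reachable by a monotonic one, which they construct separately for each logit matrix. We show that the monotonic function can be fixed in advance. There is a single analytic increasing bijection which, on every real matrix of rank $d$ and of any size, comes within a factor $O(d^2)$ of the best rank reachable by any function. The factor is $O(d)$ unless the matrix contains one of finitely many exceptional values, determined by the function and the vocabulary size. No continuous function improves on this order. On $N\times N$ matrices with distinct entries, the same function loses at most $\sqrt{2dN}$ in rank, which is optimal up to a constant for $d\ge3$ among piecewise $C^1$ functions. With one scalar bias it loses nothing on any matrix.
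\end{abstract}

\section{Introduction}

A neural language model usually scores a large vocabulary by inner products in a space of much smaller dimension $d$. Its logit matrix then has rank at most $d$, which restricts the families of distributions it can output. This restriction is the \emph{Softmax bottleneck} of \citet{yang}. An inexpensive remedy is to pass each logit through a scalar non-linearity. Sigsoftmax \citep{kanai} uses a fixed one, and the Linear-Monotonic-Softmax layer of \citet{ganea} learns an increasing one.

The main guarantee for the latter layer is Theorem~3 of \citet{ganea}. Given a matrix $\A$ and any function $f$, it provides a continuous, piecewise differentiable, increasing bijection $g$ such that $g(\A)$ has rank at least that of $f(\A)$. This $g$ is built from the entries of $\A$. The theorem does not say how it performs on other logit matrices, such as those that arise when embeddings move or contexts are added.

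Later results fix the function and restrict the matrix. \citet{damm} show that the upper bound of \citet{amini} on the rank of Hadamard powers is attained generically. \citet{madden} prove that non-polynomial analytic functions give full rank for generic embeddings. \citet{becchetti} obtain full row rank with high probability for homogeneous non-polynomial activations, when one factor has separated rows and the other is Gaussian and wide enough. In the opposite direction, \citet{atzmon} classify the functions that keep the rank bounded on all matrices of a given rank. These results give no lower bound valid for every matrix, and generic behavior can be far from the worst case. For instance, the exponential gives full rank generically, yet it maps $(x_i+y_j)_{ij}$ to a matrix of rank one even if all entries are distinct. Piecewise linear functions fail similarly when all logits lie in one piece.

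This leaves three questions: i) can one monotonic function compete with all functions on all matrices? ii) how much rank must be given up for that? iii) how many learnable parameters remove the loss? Our contributions are as follows:
\begin{itemize}
\item We construct one increasing bijection $g$ such that, for every real matrix $\A$ of rank $d$ and every $f:\R\to\R$,
\[
r(f(\A))\le 2(d+1)(d+2)\,\bigl(2\,r(g(\A))+1\bigr),
\]
where $r(\cdot)$ denotes rank. The size of $\A$ does not appear. Outside finitely many logit values for each vocabulary size, $(d+1)(d+2)$ improves to $2d+1$.
\item We prove matching lower bounds. For a given vocabulary and logit range, fixing a continuous function in advance costs a factor $\Theta(d)$. For square matrices with distinct entries the cost is additive, and the order $\sqrt{dN}$ is best possible.
\item We show that a single bias added to the input of $g$ recovers the optimal rank on every matrix, which contains the theorem of \citet{ganea}. The same holds for Sigsoftmax.
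\end{itemize}

\section{Logit Matrices and Their Best Rank}

Take $M$ words with embeddings $\w_i$ and $N$ contexts with embeddings $\h_j$, stored as the rows of $\W$ and $\HH$. The logit matrix is $\A=\W\HH^\top\in\R^{M\times N}$. For $f:\R\to\R$, we write $f(\A)$ for the matrix with entries $f(A_{ij})$, and $\J$ denotes an all-ones matrix. The model $Q(x_i\mid c_j)\propto\exp(f(A_{ij}))$ has a log-probability matrix that differs from $f(\A)$ by a matrix of rank at most one. It is therefore enough to study $r(f(\A))$.

\paragraph{The benchmark.} We compare against
\[
\rho(\A):=\max_{f:\R\to\R} r(f(\A)),
\]
where $f$ is unrestricted and may depend on $\A$. If the entries of $\A$ are distinct, then $\rho(\A)=\min(M,N)$. In general, $\rho(\A)$ depends on which entries are equal.

\paragraph{Why continuity matters.} The algebraically independent numbers of \citet{vonneumann} form a strictly increasing one-parameter family. Used as the values of a non-linearity, they attain $\rho(\A)$ for every $\A$, but the resulting function has jumps in every interval. For a continuous function some loss is unavoidable, as we show below.

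\section{A Universal Monotonic Function}

Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[0,1]$. They are drawn once, independently of $M$, $N$ and $d$. Define
\begin{equation}\label{eq:g}
g(x)=g_0(x)+\varepsilon\,\gamma(\psi(x)),\qquad
\gamma(t)=\sum_{k\ge0}\frac{\xi_k t^k}{k!},\qquad
\psi(x)=\frac12\Bigl(1+\frac{x}{\sqrt{1+x^2}}\Bigr).
\end{equation}
Here $\varepsilon>0$ is rational, and $g_0$ is any increasing bijection of $\R$ that is piecewise polynomial, with finitely many pieces and rational coefficients. For example, $g_0$ may be a learned piecewise linear function with floating-point parameters. Then $g$ is a continuous, piecewise analytic, increasing bijection with $|g-g_0|\le3\varepsilon$. For $g_0(x)=x$ it is analytic and $1\le g'\le1+2\varepsilon$.

\paragraph{How well does one function do on all matrices?} Our main result is the following.

\begin{theorem}\label{thm:main}
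With probability one, every function $g$ of the form \eqref{eq:g} has the properties below, simultaneously for all $M,N$ and all $\A\in\R^{M\times N}$. Write $d=r(\A)$ and $r_g=r(g(\A))$.
\begin{enumerate}
\item[i)] $\rho(\A)\le 2(d+1)(d+2)(2r_g+1)$.
\item[ii)] $\rho(\A)\le 2(2d+1)(2r_g+1)$ if no entry of $\A$ lies in $\Sigma_M$. Here $\Sigma_M$ is a finite set of transcendental numbers that depends only on $g$ and $M$.
\item[iii)] If the entries of $\A$ take $n$ distinct values, then
\[
(M-r_g)(N-r_g)\le d(M+N-d)+MN-n.
\]
\item[iv)] $r(g(\A+\beta\J))=\rho(\A)$ for all but finitely many $\beta\in\R$. If the entries of $\A$ are algebraic numbers, then $r_g=\rho(\A)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The graph of $g$ satisfies a Schanuel-type inequality, an idea from the model theory of generic and Liouville functions \citep{zilber,koiran,wilkie}. Parts iii) and iv) follow from it by counting parameters. That count is insufficient when $\A$ has many equal entries. For i) and ii), we attach to $\A$ and to $g(\A)$ two linear spaces of low-rank matrices. We then write \emph{every} $f(\A)$ as a sum of two Hadamard products of their elements. This step uses the criterion of \citet{bernstein} for the Hadamard product of two linear spaces to have full dimension.

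\paragraph{Distinct logits.} Without ties, the loss is additive.

\begin{corollary}\label{cor:distinct}
Let $\A$ have rank $d$ and distinct entries. If $M=N$, then $r(g(\A))\ge N-\sqrt{2dN}$. If $N\ge(2d+1)M$, then $r(g(\A))\ge M-d$.
\end{corollary}

Both claims follow from iii) with $n=MN$. For the second, $M-r_g\ge d+1$ would give $(d+1)(N-M)<d(M+N)$, that is, $N<(2d+1)M$.

\paragraph{Bounded logits.} For a given vocabulary and logit range, we obtain the exact order of the multiplicative loss.

\begin{corollary}\label{cor:minimax}
Let $1\le d\le M$ and $T>0$. Then
\[
\frac d2\ \le\ \inf_{\phi}\ \sup_{\A}\ \frac{\rho(\A)}{r(\phi(\A))+1}\ \le\ 8d+4 .
\]
The infimum is over continuous functions $\phi$. The supremum is over matrices with $M$ rows, any number of columns, rank at most $d$ and entries in $[-T,T]$. One analytic increasing bijection meets the upper bound for all $d$.
\end{corollary}

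Since $0\notin\Sigma_M$, the upper bound follows from ii) with $\phi(x)=g(\delta x)$ and $\delta>0$ small. For the lower bound, it suffices to find a $d\times d$ matrix with distinct entries whose image under $\phi$ has rank at most one, and then repeat rows. If $\phi$ is constant on $[-T,T]$, any matrix with distinct entries will do. Otherwise $\phi([-T,T])$ contains an interval, and we take entrywise preimages of a rank-one matrix with distinct entries in that interval.

\paragraph{Sigsoftmax with a bias.} Sigsoftmax corresponds to $ss(x)=2x-\log(1+e^x)$, and \citet{kanai} suggest adding a scalar bias to it. \citet{ganea} point out that it lacks a full-rank guarantee. With the bias, it reaches the best possible rank (Appendix~\ref{app:ss}).

\begin{theorem}\label{thm:ss}
For every real matrix $\A$, we have $r(ss(\A+\beta\J))=\rho(\A)$ for all $\beta$ outside a discrete subset of $\R$.
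\end{theorem}

\section{Limits of Fixed Non-linearities}

\paragraph{Is the product of the two ranks necessary?} In the example behind Corollary~\ref{cor:minimax}, the logit matrix already has its best rank. The next result shows that the order $d\cdot r_g$ in Theorem~\ref{thm:main} ii) is also optimal when $\rho(\A)$ is an arbitrarily high power of $d$. It is proved in Appendix~\ref{app:product}.

\begin{theorem}\label{thm:product}
Let $\phi$ be continuous on an open interval $I$, and let $k\ge1$ be an integer. For every large enough integer $q$, there is a matrix $\A$ with entries in $I$ such that
\[
r(\A)\le(k+6)q^2,\qquad r(\phi(\A))\le2^{k+2}q^{2k},\qquad \rho(\A)\ge\tfrac12q^{2k+2}.
\]
\end{theorem}

\paragraph{Are the exceptional values necessary?} For some functions covered by Theorem~\ref{thm:main} they are, and the order $d^2r_g$ in part i) is attained (Appendix~\ref{app:exceptional}).

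\begin{theorem}\label{thm:exceptional}
Let $g_0(x)=x^5-10x^3+46x$ and let $\varepsilon$ in \eqref{eq:g} be small enough. For every $q\ge3$, there is a matrix $\A$ with $r(\A)\le3q+1$, $r(g(\A))\le3q+1$ and $\rho(\A)=q^3$.
\end{theorem}

\paragraph{Is the square-root loss necessary?} The first bound of Corollary~\ref{cor:distinct} is optimal up to a constant factor, which tends to $2$ for large $d$ and $N$. See Appendix~\ref{app:sqrt} for the proof.

\begin{theorem}\label{thm:sqrt}
Let $\phi$ be $C^1$ on an open interval $I$, and let $d\ge3$. For every large enough integer $m$, put $k=(d-2)(m-1)$ and $N=2mk$. There is an $N\times N$ matrix $\A$ of rank at most $d$, with distinct entries in $I$, such that
\[
r(\phi(\A))\le N-k=N-\sqrt{\tfrac12\bigl(1-\tfrac1m\bigr)(d-2)N}.
\]
\end{theorem}

\section{Conclusion}

One monotonic function, chosen before any data is seen, competes in rank with all pointwise functions on all logit matrices. We determined the order of its unavoidable loss for bounded logits and for square matrices with distinct logits, and showed that one bias removes the loss. These results concern exact rank and give no bound on singular values or perplexity. Two questions remain open. We do not know whether some continuous function achieves the factor $O(d)$ for all sizes with no exceptional values. We also do not know whether, for fixed $d$ and arbitrary ties, $r(g(\A))/\rho(\A)$ tends to $1$ as $\rho(\A)$ grows.

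\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a finite tuple $z$ of reals, $\td(z)$ is the transcendence degree of $\Q(z)$ over $\Q$. Vectors in $\R^n$ are multiplied coordinatewise, with unit $\one$. For $S\subseteq[n]$, the subscript $S$ denotes projection of a vector or subspace to $\R^S$.

We use the following theorem \citep{vdd}. Expand the ordered real field by the restrictions to compact boxes of functions analytic near those boxes. Then every subset of $\R$ that is first-order definable with parameters is a finite union of points and intervals. The function $g$ is definable in this structure, because $g_0$ and $\psi$ are semialgebraic, $\psi$ takes values in $(0,1)$, and $\gamma$ is entire.

\begin{lemma}\label{lem:td}
With probability one, every $g$ of the form \eqref{eq:g} satisfies
\begin{equation}\label{eq:td}
\td\bigl(x_1,\dots,x_n,g(x_1),\dots,g(x_n)\bigr)\ge n
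\qquad\text{for all $n$ and all distinct }x_1,\dots,x_n\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The map $\psi$ is injective, each of $x$ and $\psi(x)$ is algebraic over the field generated by the other, and $g_0(x)\in\Q(x)$. So it suffices to show that, almost surely, $\td(t,\gamma(t))\ge n$ for all $t\in(0,1)^n$ with distinct coordinates.

If this fails at $t$, then $(t,\gamma(t))$ lies in an algebraic set $Z\subset\R^{2n}$ defined over $\Q$ and of dimension less than $n$. There are countably many pairs $(n,Z)$, so fix one. The set of $\xi$ for which such a $t$ exists is a countable union of compact sets, hence measurable.

Fix $\xi_k$ for all $k\ge n$. When $t$ has distinct coordinates, the equations $\gamma(t_i)=y_i$ form an invertible Vandermonde system. They determine $(\xi_0,\dots,\xi_{n-1})$ as a smooth function of $(t,y)$. Since $Z$ is a finite union of manifolds of dimension less than $n$, its image under this function is a null subset of $\R^n$. Fubini's theorem finishes the proof.
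\end{proof}

The next lemma is a consequence of \citet[Theorem~3.1]{bernstein}; see also \citet{antolini}. We include a direct proof, which uses an observation going back to \citet{flanders}.

\begin{lemma}\label{lem:had}
Let $U,V\subseteq\R^n$ be linear subspaces containing $\one$. Suppose that $\dim U_S+\dim V_S\ge|S|+1$ for every non-empty $S\subseteq[n]$. Then $uV+vU=\R^n$ for some $u\in U$ and $v\in V$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. For $(u,v)\in U\times V$, define the linear map
\[
L_{u,v}:U\times V\to\R^n,\qquad L_{u,v}(u',v')=vu'+uv'.
\]
Its image is $E=uV+vU$. Choose $(u,v)$ so that $L_{u,v}$ has maximal rank, neither $u$ nor $v$ has a zero coordinate, and $E_S=\R^S$ for every non-empty proper subset $S$. Each requirement defines a non-empty Zariski open subset of $U\times V$, the last by the induction hypothesis for $U_S,V_S$. Hence they can be met together.

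Every element of $\ker L_{u,v}$ has the form $(\kappa u,-\kappa v)$ with $\kappa\in\R^n$. If all these $\kappa$ are constant vectors, then $\dim E=\dim U+\dim V-1\ge n$ and we are done. Otherwise, fix a kernel element $z=(\kappa u,-\kappa v)$ with $\kappa$ non-constant.

We claim that $L_{u',v'}z\in E$ for all $(u',v')\in U\times V$. Suppose not, and choose $z_1,\dots,z_p$ whose images under $L_{u,v}$ form a basis of $E$. For small $t\ne0$, the image of $L_{u+tu',v+tv'}=L_{u,v}+tL_{u',v'}$ contains the $p+1$ independent vectors $L_{u,v}z_i+tL_{u',v'}z_i$ and $L_{u',v'}z$. This contradicts maximality and proves the claim.

Since $L_{u',v'}z=\kappa(uv'-vu')$, the claim says that $\kappa E\subseteq E$. The indicator of each level set $S$ of $\kappa$ is a polynomial in $\kappa$, so multiplication by it preserves $E$. Thus $E$ is the direct sum of the spaces $E_S$ over these level sets. Each level set is a proper subset of $[n]$, so $E=\R^n$.
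\end{proof}

From now on, fix $g$ satisfying \eqref{eq:td}. Let $a=(a_1,\dots,a_n)$ list the distinct entries of $\A$, and put $b=g(a)$ and $\B=g(\A)$. For $y\in\R^n$, let $\A[y]$ be obtained from $\A$ by replacing each occurrence of $a_s$ with $y_s$. The map $y\mapsto\A[y]$ is linear, sends products to Hadamard products, and satisfies $\A[f(a)]=f(\A)$. Define the subspaces
\begin{align*}
U&=\{y\in\R^n:\ \A[y]=c\J+\X\A+\A\Y\ \text{ for some }c,\X,\Y\},\\
V&=\{y\in\R^n:\ \A[y]=c\J+\X\B+\B\Y\ \text{ for some }c,\X,\Y\},
\end{align*}
where $c\in\R$, $\X\in\R^{M\times M}$ and $\Y\in\R^{N\times N}$. Both contain $\one$.

\begin{lemma}\label{lem:rank}
The rank of $\A[y]$ is at most $2d+1$ for $y\in U$, at most $2r_g+1$ for $y\in V$, and at most $(d+1)(d+2)$ for $y\in U+aU$.
\end{lemma}

\begin{proof}
The first two bounds follow from the definitions. For the third, write $A_{ij}=\w_i^\top\h_j$ with $\w_i,\h_j\in\R^d$. For $y\in U$ we have $\A[y]_{ij}=p_j(\w_i)+q_i(\h_j)$ for some affine functions $p_j,q_i$. Multiplying by $\w_i^\top\h_j$, we see that for $y\in U+aU$ the same form holds with polynomials of degree at most two. Each of the two summands then has rank at most $\binom{d+2}{2}$.
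\end{proof}

\begin{lemma}\label{lem:dim}
For every non-empty $S\subseteq[n]$, we have $\dim U_S+\dim V_S\ge|S|$. The inequality is strict if $a_s$ is algebraic for some $s\in S$.
\end{lemma}

\begin{proof}
Let $F=\Q(a,b)$, and let $\mathcal D$ be the real vector space of derivations $D:F\to\R$. They act entrywise on vectors and matrices. In characteristic zero, any assignment of values to algebraically independent elements of $F$ extends to a derivation. Hence $\{Da_S:D\in\mathcal D\}$ has dimension at least $\td(a_S)$.

Take a factorization $\A=\W\HH^\top$ over $F$ in which both factors have full column rank $d$. Then
\[
\A[Da]=D\A=(D\W)\HH^\top+\W(D\HH)^\top .
\]
Since $\W$ has a left inverse and $\HH^\top$ has a right inverse, the right side has the form $\X\A+\A\Y$. So $Da\in U$, and $\dim U_S\ge\td(a_S)$. The same argument applied to $\A[Db]=D\B$ gives $\dim V_S\ge\td(b_S)$. By \eqref{eq:td},
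\[
\dim U_S+\dim V_S\ge\td(a_S)+\td(b_S)\ge\td(a_S,b_S)\ge|S|.
\]
If $a_s$ is algebraic, then $Da_s=0$ for all $D$. In that case $\one_S\in U_S$ is not of the form $Da_S$, so $\dim U_S\ge\td(a_S)+1$.
\end{proof}

We can now prove the four parts of the theorem.

\begin{proof}[Proof of i)]
Let $U'=U+aU$ and let $S$ be non-empty. If $U'_S\ne U_S$, Lemma~\ref{lem:dim} gives $\dim U'_S+\dim V_S\ge|S|+1$. If $U'_S=U_S$, then $U_S$ contains all powers of $a_S$. The coordinates of $a_S$ are distinct, so $U_S=\R^S$, and the same inequality holds because $\dim V_S\ge1$.

By Lemma~\ref{lem:had}, for any $f$ we can write $f(a)=uv'+u'v$ with $u,u'\in U'$ and $v,v'\in V$. With $\odot$ denoting the Hadamard product, this reads
\begin{equation}\label{eq:two}
f(\A)=\A[u]\odot\A[v']+\A[u']\odot\A[v].
\end{equation}
Rank is submultiplicative under $\odot$, so Lemma~\ref{lem:rank} gives $r(f(\A))\le2(d+1)(d+2)(2r_g+1)$.
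\end{proof}

\begin{proof}[Proof of ii)]
Let $\Sigma_M$ consist of all numbers $a_s$ that arise from a square matrix of size at most $M$, a set $S$ with $\dim U_S+\dim V_S\le|S|$, and an index $s\in S$. There are finitely many choices of the size, of the pattern of equal entries, and of $S$ and $s$. For each choice, membership in $U$ or $V$ is a first-order condition in $a$ and $y$. The dimension inequality is therefore a first-order condition in $a$, and $\Sigma_M$ is definable. By Lemma~\ref{lem:dim} it contains no algebraic number, and hence no interval. Thus it is finite.

Suppose that $\A$ has $M$ rows and no entry in $\Sigma_M$. Choose $f$ with $r(f(\A))=\rho(\A)=:K$, and a $K\times K$ submatrix of $\A$ whose image under $f$ is invertible. Passing to this submatrix preserves $\rho$ and does not increase $d$ or $r_g$. Since $K\le M$, its spaces $U,V$ satisfy the hypothesis of Lemma~\ref{lem:had}. So \eqref{eq:two} holds with $u,u'\in U$, and Lemma~\ref{lem:rank} gives $K\le2(2d+1)(2r_g+1)$.
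\end{proof}

\begin{proof}[Proof of iii)]
The entries of a rank-$p$ matrix are rational functions over $\Q$ of the $p(M+N-p)$ entries in the rows and columns of an invertible $p\times p$ submatrix. Together with \eqref{eq:td}, this gives
\[
n\le\td(a)+\td(b)\le d(M+N-d)+r_g(M+N-r_g).
\]
The last term equals $MN-(M-r_g)(N-r_g)$.
\end{proof}

\begin{proof}[Proof of iv)]
Some minor of $\A[y]$ of order $\rho(\A)$ is a non-zero polynomial $P(y)$ with integer coefficients. If all $a_s$ are algebraic, then the $g(a_s)$ are algebraically independent by \eqref{eq:td}, so $P(g(a))\ne0$.

For arbitrary $a$, the set $\{\beta:P(g(a+\beta\one))=0\}$ is definable. If it is infinite, it contains an interval. Choose rationals $\beta_1,\dots,\beta_{n+1}$ in this interval such that the $n(n+1)$ numbers $a_s+\beta_j$ are distinct. These numbers have transcendence degree at most $n$. Each tuple $g(a+\beta_j\one)$ is a zero of $P$, so it has transcendence degree at most $n-1$. The total is at most $n+(n+1)(n-1)=n(n+1)-1$, which contradicts \eqref{eq:td}.
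\end{proof}

\section{Proof of Theorem~\ref{thm:ss}}\label{app:ss}

\begin{proof}
Take $a$ and $P$ as in the preceding proof. The function $\beta\mapsto P(ss(a+\beta\one))$ is real analytic, so it suffices to show that it is not identically zero. Suppose it is. The complex branch points of $ss(a_s+\beta)$ are $-a_s+\pi i(2\mathbb Z+1)$, and these sets are disjoint for different $s$. Continue analytically along a loop based at $0$ that encircles only the branch point $-a_s+\pi i$. This changes the $s$-th coordinate of $ss(a+\beta\one)$ by $-2\pi i$ and leaves the others unchanged. By composing such loops, we find that $P$ vanishes on $ss(a)+(2\pi i\mathbb Z)^n$. A polynomial that vanishes on a product of infinite sets is zero, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:product}}\label{app:product}

\begin{proof}
We use the standard correspondence between polynomials on the Boolean cube and sums of Kronecker products. Index rows and columns by $[q]^4\times[q^2]^{k-1}$, a set of size $N=q^{2k+2}$, where $q\ge3$. For a row $u$ and a column $v$, define $z(u,v)\in\{\pm1\}^{k+3}$ by $z_l=-1$ exactly when $u_l=v_l$. A function $F$ on $\{\pm1\}^{k+3}$ then defines the matrix $(F(z(u,v)))_{u,v}$.

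The matrix of the monomial $\prod_{l\in S}z_l$ is a Kronecker product with the invertible factor $\J-2\mathbf I$ in positions $l\in S$ and $\J$ elsewhere. Its rank is the product of the alphabet sizes over $l\in S$.

Write $z=(y,x)$ with $y\in\{\pm1\}^4$. If $F(-y,x)=F(y,x)$, the multilinear expansion of $F$ uses only the $2^{k+2}$ monomials of even degree in $y$. The top monomial $\prod_lz_l$ has rank $N$, and each of the others has rank at most $N/q^2$. So the matrix of $F$ has rank at most $2^{k+2}N/q^2$ if its top coefficient vanishes, and rank at least $N-2^{k+2}N/q^2$ otherwise.

Choose an open interval $I'$ and $\tau>0$ with $I'+[-k\tau,k\tau]\subseteq I$. For a function $f$ and $c\in I'$, put
\[
\Delta f(c)=\sum_{x\in\{\pm1\}^{k-1}}\Bigl(\prod_lx_l\Bigr)\,f\Bigl(c+\tau\sum_lx_l\Bigr),
\]
so that $\Delta f=f$ when $k=1$. The map $s\mapsto(\sum_is_i,\ \sum_i\Delta\phi(s_i))$ is continuous from the open set of strictly increasing quadruples in $I'$ to $\R^2$. By invariance of domain it is not injective. Fix two different quadruples $s,t$ with the same image.

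The vectors $y\in\{\pm1\}^4$ form eight antipodal pairs. Let $\alpha(y)$ take the values $s_1,\dots,s_4$ on the four pairs with $y_1y_2y_3y_4=1$, and $t_1,\dots,t_4$ on the other four. Let $\A$ be the matrix of $F(y,x)=\alpha(y)+\tau\sum_lx_l$. Since $\sum_i s_i=\sum_i t_i$, the function $\alpha$ is a combination of the constant and the six quadratic monomials. Hence
\[
r(\A)\le1+6q^2+(k-1)q^2\le(k+6)q^2 .
\]

For any $f$, the top coefficient of $f\circ F$ is $2^{-k-2}\sum_i(\Delta f(s_i)-\Delta f(t_i))$. It vanishes for $f=\phi$, so $r(\phi(\A))\le2^{k+2}q^{2k}$. For $f(c)=e^{\lambda c}$, it equals
\[
2^{-k-2}(2\sinh\lambda\tau)^{k-1}\sum_i\bigl(e^{\lambda s_i}-e^{\lambda t_i}\bigr).
\]
This is non-zero for large $\lambda$, because $s$ and $t$ differ as sets. Therefore $\rho(\A)\ge N/2$ once $q^2\ge2^{k+3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exceptional}}\label{app:exceptional}

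\begin{proof}
We have $g_0'(x)=5(x^2-3)^2+1>0$, and $g_0(x)=37x$ for $x\in\{-3,-1,1,3\}$. Consider the two second differences of the sequence
\[
g(\beta-3\tau),\quad g(\beta-\tau),\quad g(\beta+\tau),\quad g(\beta+3\tau)
\]
as functions of $(\beta,\tau,\varepsilon)$. Both vanish at $(0,1,0)$. Their Jacobian in $(\beta,\tau)$ at that point is $\bigl(\begin{smallmatrix}160&-480\\160&480\end{smallmatrix}\bigr)$, which is invertible. By the implicit function theorem, for each small $\varepsilon$ there are $\beta$ and $\tau>0$ such that $g$ agrees with an affine function at these four points.

Index rows and columns by $[q]^3$, define $z(u,v)\in\{\pm1\}^3$ as in Appendix~\ref{app:product}, and let $\A$ be the matrix of $\beta+\tau(z_1+z_2+z_3)$. Both $\A$ and $g(\A)$ are combinations of the matrices of $1,z_1,z_2,z_3$, so both have rank at most $3q+1$. The indicator function of $\{\beta-3\tau\}$ maps $\A$ to the identity matrix, so $\rho(\A)=q^3$.
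\end{proof}

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

If $\phi$ is a polynomial of degree at most $p$ on some subinterval of $I$, take a rank-one matrix with distinct entries in that subinterval. Its image has rank at most $p+1$, which is at most $N-k$ for large $m$. We may therefore assume that $\phi$ is not a polynomial on any subinterval.

We first build a matrix with many ties and the required rank deficiency, and then remove the ties while keeping the deficiency. We need the following lemma, proved by the classical differentiation argument for ridge functions \citep[see][]{pinkus}.

\begin{lemma}\label{lem:ridge}
Let $x_1,\dots,x_\nu\in\R^e$ be distinct. Put $\ell_\alpha(h_0,h)=h_0+h^\top x_\alpha$, and let $\Omega\subseteq\R^{1+e}$ be the non-empty open set on which all $\ell_\alpha$ lie in $I$. The functions $\phi(\ell_\alpha)$ and $h_l\,\phi'(\ell_\alpha)$, for $\alpha\in[\nu]$ and $l\in[e]$, are linearly independent on every non-empty open subset of $\Omega$.
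\end{lemma}

\begin{proof}
Suppose that $\sum_\alpha\bigl(c_\alpha\phi(\ell_\alpha)+(b_\alpha^\top h)\phi'(\ell_\alpha)\bigr)=0$ on an open set, and fix $\alpha$. For each $\alpha'\ne\alpha$, choose a constant directional derivative $\partial_{\alpha'}$ with $\partial_{\alpha'}\ell_{\alpha'}=0$ and $\partial_{\alpha'}\ell_\alpha=1$. Its square annihilates the term indexed by $\alpha'$. Applying all these squares in the sense of distributions gives
\[
c'\phi^{(p)}(\ell_\alpha)+(b_\alpha^\top h)\,\phi^{(p+1)}(\ell_\alpha)=0,\qquad p=2(\nu-1),
\]
where $c'$ is a constant that equals $c_\alpha$ if $b_\alpha=0$. No distributional derivative of $\phi$ vanishes on an interval. In the coordinates $(\ell_\alpha,h)$, differentiation in $h$ therefore gives $b_\alpha=0$, and then $c_\alpha=0$.
\end{proof}

We also use the following fact. If continuous functions $F_1,\dots,F_\nu$ are independent on every non-empty open subset of $\Omega$, then $\det(F_i(\omega_j))\ne0$ for an open dense set of $(\omega_1,\dots,\omega_\nu)\in\Omega^\nu$. Openness is clear, and density follows by induction, expanding along the last column.

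\begin{proof}[Proof of the theorem]
\emph{The initial matrix.} Let $e=d-2$ and $\nu=mk$, so that $k=e(m-1)$ and $N=2\nu$. For $c\in[k]$ and $i\in\mathbb Z/m\mathbb Z$, choose distinct points $x_{c,i}\in\R^e$ and distinct numbers $y_{c,i}$. The $N$ rows of $\W$ are
\[
\w^+_{c,i}=(1,x_{c,i},y_{c,i}),\qquad \w^-_{c,i}=(1,x_{c,i},y_{c,i+1}).
\]
The matrix $\HH$ has $\nu$ rows $(s_j,h_j,0)$ and $\nu$ rows $(t_j,0,\eta_j)$, chosen below so that all logits lie in $I$. Put $\B=\phi(\W\HH^\top)$. For $q=(q^1,q^2)\in\R^\nu\times\R^\nu$, define
\[
F_q(x)=\sum_jq^1_j\,\phi(s_j+h_j^\top x),\qquad G_q(y)=\sum_jq^2_j\,\phi(t_j+\eta_jy).
\]
The entry of $\B q$ at a row $(1,x,y)$ is $F_q(x)+G_q(y)$. We choose $\HH$ so that:
\begin{enumerate}
\item[a)] If $G_q$ vanishes at every $y_{c,i}$, then $q^2=0$.
\item[b)] For every $c$ and $i_0$: if $F_q(x_{c',i})$ is independent of $i$ for each $c'$, and $\nabla F_q(x_{c,i})=0$ for all $i\ne i_0$, then $q^1=0$.
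\end{enumerate}
The system in a) has $\nu$ equations in $\nu$ unknowns. Each system in b) also has $k(m-1)+e(m-1)=\nu$ equations. By Lemma~\ref{lem:ridge} and the fact above, each of these finitely many systems is invertible for an open dense set of choices. So they can all be made invertible together.

\emph{Its kernels.} Let $p_c\in\R^N$ equal $+1$ on the rows $\w^+_{c,i}$, $-1$ on the rows $\w^-_{c,i}$, and $0$ elsewhere. Then $p_c^\top\B=0$ for each $c$. Since $\B$ is square, $\dim\ker\B\ge k$.

If $\B q=0$, then $F_q(x_{c,i})=-G_q(y_{c,i+1})=F_q(x_{c,i+1})$ for all $c,i$. By b) and then a), for every $c$ and $i_0$ the linear map
\begin{equation}\label{eq:iso}
\ker\B\to\R^{e(m-1)}=\R^k,\qquad q\mapsto\bigl(\nabla F_q(x_{c,i})\bigr)_{i\ne i_0}
\end{equation}
is injective. Hence it is an isomorphism, $r(\B)=N-k$, and the $p_c$ form a basis of the left kernel.

\emph{Removing the ties.} Near $\B$, the matrices of rank at most $N-k$ are the zeros of a $k\times k$ Schur complement. Up to a linear isomorphism, the differential of this Schur complement at $\B$ is
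\[
\dot\B\mapsto\bigl(q\mapsto p_c^\top\dot\B q\bigr)_{c\in[k]}\ \in\ \bigl((\ker\B)^*\bigr)^k .
\]
Let $\Phi(\W,\HH)$ be the Schur complement of $\phi(\W\HH^\top)$, where all entries of $\W$ and $\HH$ may now vary near their initial values. This is a $C^1$ map.

Move the $x$-part of the single row $\w^\pm_{c,i}$ with velocity $v\in\R^e$. The resulting derivative of $\Phi$ has $c$-th component $q\mapsto\pm v^\top\nabla F_q(x_{c,i})$, and its other components are zero. Now freeze $\HH$ and any two rows of $\W$. There is at most one pair $(c,i)$ for which both $\w^+_{c,i}$ and $\w^-_{c,i}$ are frozen. By \eqref{eq:iso}, the differential of $\Phi$ in the remaining variables is therefore surjective.

By the implicit function theorem, the set $Z=\{\Phi=0\}$ is a $C^1$ manifold near the initial point. After shrinking the neighborhood, its projection onto $\HH$ together with any two rows of $\W$ is an open map. Equality of the entries of $\W\HH^\top$ at two different positions is a non-trivial polynomial equation in $\HH$ and at most two rows of $\W$. It thus holds only on a closed nowhere dense subset of $Z$. There are finitely many such equations, so some point of $Z$ satisfies none of them. At that point, $\A=\W\HH^\top$ has rank at most $d$ and distinct entries in $I$, and $r(\phi(\A))\le N-k$.
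\end{proof}

\end{document}
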